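# A Short Proof of Greedy Budget Optimization with Positive Carryover Effects

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertisement can change what a user does later, so the return on one keyword depends on the money spent on others. Archak, Mirrokni and Muthukrishnan model this with a finite absorbing Markov Decision Process (MDP). They assume that carryover effects are positive, that costs do not decrease with the advertising level, and that the lowest level is free. Their main theorem says that a greedy algorithm then constructs the entire dual value function of the budget problem.

This paper gives a short, self-contained proof under the same assumptions. It replaces five structural lemmas and an analysis of breakpoints with one loop invariant. The algorithm is theirs, with its ratio test restricted to positive denominators, a guard that the printed pseudocode omits. We also derive an optimal policy for every budget and the original bound on the number of arithmetic operations, which is cubic in the number of states.

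**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** budget optimization, carryover effects, constrained MDPs, parametric linear programming

## 1. INTRODUCTION

An advertiser with a limited budget must decide which ads to give up. If ads do not interact, it is enough to sort them by return per dollar. With carryover effects, giving up one ad changes the returns on the rest.

EXAMPLE 1. In a scenario from [3], a user first searches for a brand, and searches for a retailer only after seeing that retailer's ad on the brand keyword. The brand ad produces few immediate sales but feeds the retailer keyword. Its true return includes the later sales, and its true cost includes the later clicks. □

The greedy algorithm of Archak, Mirrokni and Muthukrishnan [3] puts a price $\lambda$ on spending. It begins at $\lambda=0$ with full advertising, raises $\lambda$, and lowers an advertising level whenever a lower one becomes equally good. It never reconsiders a higher level, and this is what a proof has to justify.

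The justification in [3] goes through the structure of the optimal solutions at all prices. Here we look only at the policy that the algorithm currently holds. A higher level costs at least as much now and, by positive carryover, leads to at least as much spending later. Its value therefore falls at least as fast when the price rises, and it cannot overtake the current level.

For the absorbing model of [3], with positive carryover, monotone costs and a free lowest level, this paper provides the following.

- *(Proof)* A one-invariant proof of Theorem 1 of [3], for the algorithm with a guarded ratio test. It allows any number of levels, arbitrary ties and steps of length zero (Section 5.1).
- *(Consequences)* Direct derivations of an optimal policy for every budget, and of the sequential and parallel operation counts stated in [3] (Sections 5.1–5.3).

## 2. RELATED WORK

The model, the algorithm and the theorem are due to [3]. A conference version appeared as [4]; all numbering and comparisons here refer to the text of [3]. Its Lemma 4 applies positive carryover to the optimal value functions at two prices. We make the same kind of sign comparison, but apply it to the cost vector of a single known policy. The background on constrained MDPs is classical [2]. Boutilier and Lu [5] study value as a function of budget in general MDPs.

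Following an optimal solution by ratio tests as a price changes is the parametric simplex method of Gass and Saaty [6], and our invariant is that method's optimality condition. Similar algorithms compute indices for restless bandits. Niño-Mora introduced an adaptive-greedy index algorithm [8], implemented it by parametric pivoting [9], and extended it to many actions [10]. The differences $s(x,b)-s(x,a)$ below are his marginal resource metrics, whose positivity is one of his hypotheses. The verification theorem of [10] also assumes that an algorithm descending one level at a time produces its indices in order. It concludes that every level is optimal at some price, which can fail in the present model.

For two actions, Akbarzadeh and Mahajan [1] analyze a greedy algorithm under the assumption of indexability, that is, monotonicity of optimal actions in the price. Gast, Gaujal and Khun [7] maintain Bellman optimality by induction and test at run time whether a dropped action has become attractive again. Their induction is the closest in form to ours. Both papers use the rank-one update of Section 5.2.

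These techniques are not new. The contribution here is to show that, under positive carryover, the parametric invariant can be checked directly, with no prior knowledge about optimal policies.

## 3. THE MODEL AND PROBLEM

We use the model of [3]. A user moves on a finite state space $X$, starting from a distribution $\beta$. In state $x$ the advertiser picks a level $a\in A=\{1,\dots,k\}$ and pays $d(x,a)\ge 0$. The user then moves to $y$ with probability $\mathcal P_{xay}$.

The conversion state $x_c$ and the non-conversion state $x_n$ both lead directly to a final state $x_f$, where the process ends. The reward $r(x)$ is $C\ge0$ at $x_c$ and zero elsewhere. The MDP is *absorbing*: under every policy and from every state, the expected time to reach $x_f$ is finite.

Put $X'=X\setminus\{x_f\}$ and $n=|X'|$. All vectors are indexed by $X'$. We write $P_{xa}$ for the row vector $(\mathcal P_{xay})_{y\in X'}$, so that $P_{x_na}=0$.

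A policy $u$ may randomize and may depend on the whole history. Its *occupation measure* $\rho(x,a)$ is the expected number of times that it uses level $a$ in state $x$. Its expected reward and cost are

$$R(u)=\sum_{x,a}\rho(x,a)\,r(x),\qquad D(u)=\sum_{x,a}\rho(x,a)\,d(x,a).$$

Given a budget $V\ge0$, the problem is

$$\max_u\ R(u)\quad\text{s.t.}\quad D(u)\le V. \tag{P1}$$

For a price $\lambda\ge 0$ and a vector $\pi$, define the *score* of level $a$ in state $x$ by

$$q(x,a)=r(x)-\lambda d(x,a)+P_{xa}\pi. \tag{1}$$

The *dual value function* is the value of the linear program called P3($\lambda$) in [3]:

$$f_\beta(\lambda)=\min_\pi\ \{\beta^T\pi:\ \pi(x)\ge q(x,a)\ \text{ for all } x\in X',\ a\in A\}.$$

## 4. CLASSIC RESULTS FOR CONSTRAINED MARKOV DECISION PROCESSES

The following facts are standard [2] and do not involve carryover. We include their proofs. Fact 3 is needed only for Corollary 1.

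**Fact 1.** A stationary policy with transition matrix $P$ on $X'$ has $(I-P)^{-1}=\sum_{j\ge0}P^j\ge0$. The series converges because its entries are expected numbers of visits.

For a stationary deterministic policy $m:X'\to A$, let $P_m$ have rows $P_{x\,m(x)}$, let $d_m(x)=d(x,m(x))$, and put $N_m=(I-P_m)^{-1}$.

**Fact 2.** Suppose that $\lambda$, $\pi$ and $m$ satisfy

$$\pi(x)=q(x,m(x))=\max_a q(x,a)\qquad\text{for all }x\in X'. \tag{$*$}$$

Then, for every $\beta$ and every policy $u$,

$$f_\beta(\lambda)=\beta^T\pi=R(m)-\lambda D(m)\ \ge\ R(u)-\lambda D(u).$$

To see this, count the visits to a state $y\in X'$ under $u$:

$$\sum_a\rho(y,a)=\beta(y)+\sum_{x,a}\rho(x,a)\,\mathcal P_{xay}. \tag{2}$$

For an arbitrary vector $\pi$, multiplying by $\pi(y)$ and summing over $y$ gives

$$\beta^T\pi-\big(R(u)-\lambda D(u)\big)=\sum_{x,a}\rho(x,a)\big(\pi(x)-q(x,a)\big).$$

So every feasible vector has objective value at least $R(u)-\lambda D(u)$, for every $u$. A vector satisfying $(*)$ is feasible and attains this bound for $u=m$.

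**Fact 3.** Every nonnegative solution $\rho$ of (2) is the occupation measure of a stationary policy. Let $z(x)=\sum_a\rho(x,a)$, and choose level $a$ in state $x$ with probability $\rho(x,a)/z(x)$, or level 1 if $z(x)=0$. If $P$ is this policy's transition matrix, (2) reads $z^T=\beta^T+z^TP$. By Fact 1, $z$ is its vector of expected visits, as required.

## 5. BUDGET OPTIMIZATION WITH POSITIVE CARRYOVER EFFECTS

From now on we make the three assumptions of [3]. For every $x\in X'$ and all levels $a\le b$:

- **(A1) Positive carryover:** $\mathcal P_{xay}\le\mathcal P_{xby}$ for all $y\in X'\setminus\{x_n\}$.
- **(A2) Monotone costs:** $d(x,a)\le d(x,b)$.
- **(A3) Free lowest level:** $d(x,1)=0$.

LEMMA 1 (CARRYOVER). *If $v\ge0$ and $v(x_n)=0$, then $P_{xa}v$ is nondecreasing in $a$.*

PROOF. Each term $\mathcal P_{xay}v(y)$ with $y\ne x_n$ is nondecreasing in $a$ by (A1), and the remaining term is zero. □

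### 5.1 Greedy BO Algorithm

The budget optimization (BO) algorithm keeps a price $\lambda$, a vector $\pi$ and a policy $m$. Scores are always computed from the current $\lambda$ and $\pi$ by (1).

---

**Algorithm 1** Greedy BO algorithm (Algorithms 1 and 2 of [3]).

**Initialization:** $\lambda\leftarrow0$; $\ m(x)\leftarrow k$ for all $x$; $\ \pi\leftarrow N_mr$.

**Main Loop:** Repeat the following steps.

1. Set $w\leftarrow N_md_m$, and $s(x,a)\leftarrow d(x,a)+P_{xa}w$ for all $x,a$.
2. Call $(x,a)$ a *candidate* if $a<m(x)$ and $s(x,a)<s(x,m(x))$. Choose a candidate $(x^*,a^*)$ that minimizes
$$\frac{q(x,m(x))-q(x,a)}{s(x,m(x))-s(x,a)}, \tag{3}$$
and let $\delta$ be the minimum. If there is no candidate, let $\delta=\infty$.
3. For the prices $\lambda+t$ with $t$ real and $0\le t\le\delta$, report the policy $m$ and the value $\beta^T(\pi-tw)$. If $\delta=\infty$, stop.
4. *(Move)* Set $\lambda\leftarrow\lambda+\delta$ and $\pi\leftarrow\pi-\delta w$.
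5. *(Switch)* Set $m(x^*)\leftarrow a^*$.

---

In the notation of [3], $w=-d\pi_i$, and (3) is exactly the ratio computed by Candidate Selection. The requirement that its denominator be positive is discussed in the note after the proof.

THEOREM 1 (GREEDY BO ALGORITHM). *In the absorbing model of Section 3, assume (A1)–(A3). However ties are broken, Algorithm 1 stops after at most $n(k-1)$ switches, and its reported intervals cover $[0,\infty)$. For every $\beta$ and every price $\lambda\ge0$, the reported value is $f_\beta(\lambda)$, and each policy reported at $\lambda$ maximizes $R(u)-\lambda D(u)$.*

PROOF. We show that $(*)$ holds throughout the run, including at every intermediate point of a move.

*Start.* The vector $\pi=N_mr$ is nonnegative and satisfies $\pi=r+P_m\pi$. Hence $\pi(x)=q(x,k)$ and $\pi(x_n)=0$. By Lemma 1, the score $q(x,a)=r(x)+P_{xa}\pi$ is largest at $a=k$.

*Move.* By $(*)$ the numerators in (3) are nonnegative. So $\delta\ge0$, and $\lambda$ stays nonnegative. If $\delta=0$ nothing moves, so suppose $\delta>0$. Then $w(x_n)=d(x_n,m(x_n))$ is zero, since otherwise $(x_n,1)$ would be a candidate with ratio $-\lambda\le0$. As $w\ge0$, Lemma 1 and (A2) show that

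$$s(x,a)\text{ is nondecreasing in }a. \tag{4}$$

Now replace $(\lambda,\pi)$ by $(\lambda+t,\pi-tw)$. By (1), each score $q(x,a)$ falls by $t\,s(x,a)$. Since $w=d_m+P_mw$, the entry $\pi(x)$ falls by $t\,s(x,m(x))$, so it stays equal to $q(x,m(x))$. Another level can overtake $m(x)$ only if its score falls more slowly. By (4), such a level is lower than $m(x)$ and is therefore a candidate. It draws even when $t$ reaches its ratio (3), which is at least $\delta$. Thus $(*)$ holds for $0\le t\le\delta$.

*Switch.* After the move, $a^*$ and $m(x^*)$ have equal scores in state $x^*$. Scores do not depend on $m$, so the switch preserves $(*)$.

Each switch lowers a level, so there are at most $n(k-1)$ switches. The reported intervals are consecutive, the first begins at 0, and the last is unbounded. Fact 2 gives the remaining claims. □

**Note.** The pseudocode in [3] evaluates (3) for every $a<m(x)$ without examining the denominator. Suppose that $d(x_n,\cdot)=0$, as in the examples and experiments there. Then $w(x_n)=0$ and (4) hold in every pass, so our guard removes only divisions by zero. One may instead read $0/0$ as 0. This adds switches between levels with equal scores, which the same proof covers.

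If advertising in $x_n$ has a cost, the guard must also exclude negative denominators. Take one ordinary state $x$, where level 1 leads to $x_n$ and level 2 leads to $x_c$. Let $C=1$, $d(x,2)=1$ and $d(x_n,2)=2$, with all other costs zero. The unguarded test selects $(x,1)$ with ratio $-1$ and stops advertising in $x$ for good, although advertising there is strictly better for $0\le\lambda<1$. Theorem 1 holds in both cases.

COROLLARY 1 (OPTIMAL BUDGET ALLOCATION). *Under the assumptions of Theorem 1, let $V\ge0$. Either the first reported policy solves (P1), or a solution is obtained by mixing the occupation measures of two consecutive reported policies. This solution is stationary and randomizes in at most one state.*

PROOF. Let $m_0,\dots,m_T$ be the reported policies. By (A3), using level 1 everywhere costs nothing and earns a nonnegative reward. Hence $R(m_T)-\lambda D(m_T)\ge0$ for all large $\lambda$, which forces $D(m_T)=0$.

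Let $i$ be the first index with $D(m_i)\le V$. If $i=0$, we are done, because $m_0$ maximizes $R$. Otherwise some convex combination of the occupation measures of $m_{i-1}$ and $m_i$ has cost exactly $V$. Fact 3 turns it into a stationary policy $u^*$, which can randomize only in the one state where these two policies differ. Both policies are optimal at the price $\lambda$ where their intervals meet, so $u^*$ is too. For any policy $u$ with $D(u)\le V$,

$$R(u)-\lambda V\ \le\ R(u)-\lambda D(u)\ \le\ f_\beta(\lambda)\ =\ R(u^*)-\lambda V.\qquad\square$$

### 5.2 Running Time of the Greedy BO Algorithm

As observed in [3], a switch changes only one row of $P_m$. Following [1, 7], we maintain $N=N_m$ by the Sherman–Morrison formula [11]. Let $e$ be the unit column vector of $x^*$, and let $h=P_{x^*a^*}-P_{x^*m(x^*)}$ be the change in that row. The new inverse is

$$N+\frac{(Ne)(hN)}{1-hNe}. \tag{5}$$

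The denominator is the ratio of the new and old determinants of $I-P_m$, so it is nonzero by Fact 1.

Initialization takes $O(n^3)$ arithmetic operations. Each pass takes $O(n^2)$ for $w$ and (5), and $O(n^2k)$ for $q$, $s$ and the ratios. There are at most $n(k-1)+1$ passes, so the total is $O(n^3k^2)$, the bound of [3]. Corollary 1 fits within this bound: each cost $D(m_i)$ is the value $\beta^Tw$ in the corresponding pass, and the two occupation measures require two linear solves.

### 5.3 Parallel Implementation of the Greedy BO Algorithm

Take $n$ machines, each with a copy of $\lambda$, $\pi$ and $m$. Machine $x$ also stores the costs, the rows $P_{xa}$, and row $x$ and column $x$ of $N$.

In each pass, machine $x$ computes and shares $w(x)$, and then its best candidate. Machine $x^*$ shares $h$ and $Ne$. Each machine computes and shares its entry of $hN$, and updates its row and column by (5). A pass thus takes $O(nk)$ operations per machine and a constant number of exchanges of $O(n)$ numbers. After the initial inversion, each machine performs $O(n^2k^2)$ operations in total, as stated in [3].

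## 6. EVALUATION

We compare the argument with that of [3], the only earlier proof of this theorem that we have seen.

| Task | Proof in [3] | Proof here |
|---|---|---|
| Optimality at $\lambda=0$ | Lemma 1 | The same observation (*Start*) |
| Excluding higher levels | Monotonicity of optimal values and of extreme optimal levels (Lemmas 2 and 4) | Statement (4), for the current policy |
| Linearity between switches | Continuity by duality, and a limit argument for active levels (Lemmas 3 and 5) | Substitution into (1) |
| Missing no breakpoint | Comparison with the next true breakpoint, by contradiction | Not needed |

The proof here uses no strong duality, no existence theorem for uniformly optimal policies, and no continuity argument. The structure that [3] establishes beforehand can now be read from the output. The function $f_\beta$ is continuous and piecewise linear with slopes $-\beta^Tw\le0$, and optimal levels can be chosen nonincreasing in $\lambda$.

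EXAMPLE 2. As a check, take the instance in Examples 2 and 3 of [3], with $C=1$. Users start in $x_1$. The states $x_1$ and $x_2$ have self-loops of probability 0.1 and 0.2. Advertising costs 1 in either state. In $x_1$ it adds transitions to $x_2$ and $x_c$ with probabilities 0.2 and 0.1. In $x_2$ it adds a transition to $x_c$ with probability 0.4. All remaining probability goes to $x_n$.

On $(x_1,x_2)$ the algorithm starts with $\pi=(2/9,\,1/2)$ and $w=(25/18,\,5/4)$. It drops the ad in $x_1$ at $\lambda=0.16$ and the ad in $x_2$ at $\lambda=0.4$, giving

$$f_\beta(\lambda)=\max\{2/9-25\lambda/18,\ 0\}.$$

For $V=1$, Corollary 1 puts weight $18/25$ on the first policy. The first two policies both visit $x_1$ an expected $10/9$ times. The optimal policy therefore advertises in $x_1$ with probability 0.72 and always advertises in $x_2$, matching the linear programming solution in [3]. □

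## 7. CONCLUSIONS

In an absorbing model with positive carryover, monotone costs and a free lowest level, the scores of higher levels fall at least as fast as those of lower levels when the price of spending rises. The guarded ratio test therefore examines every level that could overtake the current one, and the algorithm holds a certificate of optimality at all times. This proves the theorem of Archak, Mirrokni and Muthukrishnan and yields an optimal allocation for every budget in $O(|X|^3|A|^2)$ arithmetic operations.
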